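# NOISE PROPAGATION IN ALGEBRAIC ITERATIVE RECONSTRUCTION: LOWER BOUNDS AND EXTREMAL EXAMPLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semi-convergence of nonsymmetric algebraic iterations is usually explained through upper bounds on the noise error. We prove lower bounds that hold for each individual matrix and each iteration number. For a power-bounded iteration with an arbitrary backprojector, we show that the noise error is comparable to the solution of a shifted system precisely when a resolvent condition holds, with dimension-free constants in both directions. For block-row and block-column iterations with normalized blocks and relaxation parameter in $(0,2)$, we show that $k$ sweeps equal Tikhonov regularization, with parameter proportional to $1/k$, composed with an invertible matrix. For fixed relaxation and $p$ blocks, this matrix and its inverse have norm $O(p\log 2p)$, whatever the dimensions, the singular values and $k$. An example shows that the bound for the inverse has the best possible order. We also determine the best constant in the $\sqrt k$ bound for Kaczmarz's method, and show that a thresholded backprojector can give linear growth for arbitrarily many iterations.

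**Key words.** semi-convergence, noise error, Kaczmarz's method, column iteration, unmatched backprojector, Ritt condition

**AMS subject classifications.** 65F10, 65F22

## 1. Introduction

In computed tomography and related inverse problems one solves a system

$$Ax=b,\qquad A\in\mathbb R^{m\times n},\qquad b=\bar b+\delta b,$$

where $\delta b$ is noise. Many reconstruction methods are instances of the BA Iteration

$$x^{k+1}=x^k+B(b-Ax^k),\qquad T=I-BA,$$

in which we have absorbed the step length into the backprojector $B$. The part of $x^k$ that is due to the noise is the *noise error*

$$e^k=S_k\,\delta b,\qquad S_k=\sum_{j=0}^{k-1}T^jB. \tag{1}$$

Its growth determines when the iteration must be stopped. If $B$ is a multiple of $A^T$, the singular value decomposition describes $e^k$ completely. This description is lost for Kaczmarz's method, for column iterations and for unmatched backprojectors, where $T$ is nonsymmetric.

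Our starting point is the work of Elfving and Hansen [4]. With $c_T=\sup_{j\ge0}\|T^j\|$, they prove that

$$\|e^k\|\le c_T\,\|B\|\,k\,\|\delta b\|. \tag{2}$$

For column iterations they obtain a bound of order $\sqrt k$, again involving $c_T$. Bounds of that order for row iterations appear in [5], with a constant depending on the smallest singular value, and in [12], under a power-boundedness hypothesis that is verified there under a smallness condition. The experiments in [4] suggest slower growth than the bounds allow: about $\sqrt k$ for a thresholded backprojector, and perhaps $k^{1/4}$ for a column iteration.

To decide how much can be gained one needs lower bounds. In their recent spectral and statistical study of Kaczmarz's method, Hansen and Hochstenbach [8] point out that such a bound is missing. We supply it here. Our main result, Proposition 6, shows that row and column iterations amplify noise as Tikhonov regularization does, up to a factor independent of $k$ and of the conditioning of $A$. Proposition 10 shows that the factor in the lower bound has the optimal order.

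Our tool is Ritt's resolvent condition. Resolvent methods were applied to Kaczmarz-type iterations by Kindermann and Leitão [12]. The arguments in Section 2 are in the spirit of Kato's characterization of holomorphic semigroups [10] and its discrete counterparts, due to Borichev, Gomilko and Tomilov [2], who also study resolvents of powers of Ritt operators. The only nonelementary result that we import is the power bound of Bakaev [1] and Schwenninger [14], and the lower bounds do not use it.

Section 2 treats a general backprojector. Section 3 contains the comparison with Tikhonov regularization and its special cases. Section 4 gives examples, all analytical, that limit further improvement.

We write $\|\cdot\|$ for the 2-norm, $\mathcal R(\cdot)$ and $\mathcal N(\cdot)$ for range and null space, and $\preceq$ for the semidefinite order. The nonzero singular values of $A$ are $\sigma_1\ge\sigma_2\ge\dots\ge\sigma_{\min}$. Logarithms are natural.

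## 2. The Noise Error of the General BA Iteration

The *Ritt constant* of a square matrix $T$ is

$$r(T)=\sup_{|\zeta|<1}|1-\zeta|\,\|(I-\zeta T)^{-1}\|\ \ge 1.$$

If it is finite, the same bound holds by continuity for $|\zeta|=1$, $\zeta\ne1$. We put

$$\ell(r)=r\left(5+\tfrac12\log r\right).$$

### 2.1. Inverting the Partial Sums

By (1), a lower bound for the noise error calls for an upper bound on the inverse of $N_k=\sum_{j<k}T^j$. Let $\zeta_j=e^{-2\pi ij/k}$. The partial fraction expansion

$$\frac1{1-z^k}=\frac1k\sum_{j=0}^{k-1}\frac1{1-\zeta_jz},$$

multiplied by $1-z$, shows that if $r(T)<\infty$ then

$$N_k^{-1}=\frac1kI+(I-T)F_k,\qquad F_k=\frac1k\sum_{j=1}^{k-1}(I-\zeta_jT)^{-1}. \tag{3}$$

Estimating $F_k$ term by term gives a bound that grows like $\log k$. The next lemma uses cancellation to remove the dependence on $k$.

**Lemma 1.** *Let $r(T)\le r<\infty$. Then $\|F_k\|\le\ell(r)$ for all $k\ge1$. Moreover, if $J\ge r$ is an integer and $k\ge13J$, then the part of $F_k$ with indices $J<j<k-J$ has norm at most $4r$.*

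*Proof.* Put $f(\theta)=(I-e^{-i\theta}T)^{-1}$ and $\theta_j=2\pi j/k$. Since $f'=-i(f^2-f)$, we have for $0<\theta<2\pi$

$$\|f(\theta)\|\le\frac r{2\sin(\theta/2)},\qquad \|f'(\theta)\|\le\frac{3r^2}{4\sin^2(\theta/2)}.$$

In particular, for $1\le j\le k/2$, the terms of $F_k$ with indices $j$ and $k-j$ each have norm at most $r/(4j)$.

Let $J\ge r$ and $k\ge13J$. Comparing a Riemann sum with its integral gives

$$\Bigg\|\frac1k\sum_{j=J}^{k-J-1}f(\theta_j)-\frac1{2\pi}\int_{\theta_J}^{2\pi-\theta_J}f\,d\theta\Bigg\|
\le\frac1k\int_{\theta_J}^{2\pi-\theta_J}\|f'\|\,d\theta
\le\frac{3r^2}k\cot\frac{\pi J}k\le r.$$

The normalized integral on the left is the integral of $(2\pi i\zeta)^{-1}(I-\zeta T)^{-1}$ over an arc of the unit circle. Close this arc by the part of the circle $|1-\zeta|=\rho$ that lies in the unit disc, where $\rho=|1-\zeta_J|\le1/2$. The added arc has length at most $\pi\rho$, and $|\zeta|\ge1/2$ on it, so it contributes at most $r$. The only enclosed pole is $\zeta=0$, which contributes $I$. Hence the normalized integral has norm at most $2r$. Removing the term $j=J$ from the sum proves the second assertion.

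Now take $J=\lceil r\rceil\le2r$. If $k\ge13J$, then

$$\|F_k\|\le4r+\tfrac r2(1+\log 2r)\le\ell(r).$$

If $k<13J$, the termwise bound gives $\|F_k\|\le\frac r2(1+\log13r)\le\ell(r)$. ∎

### 2.2. A Two-Sided Bound

Assume $c_T<\infty$. The noise error lies in $\mathcal R(B)$, which is invariant under $T$. We denote the restriction of $T$ to this space by $T_B$. We compare $e^k$ with

$$y^k=(BA+k^{-1}I)^{-1}B\,\delta b,$$

the fixed point of the shifted iteration of Dong et al. [3] for the data $\delta b$ and the shift $1/k$. The inverse exists, because

$$E:=\big(I+k(I-T)\big)^{-1}=\frac1{k+1}\sum_{j\ge0}\Big(\frac k{k+1}\Big)^jT^j,\qquad\|E\|\le c_T.$$

Inserting $B\,\delta b=(I-T+k^{-1}I)y^k$ in (1) gives

$$e^j=(I-T^j+k^{-1}N_j)\,y^k.$$

In the other direction, if $r(T_B)<\infty$, then (3) applied to $T_B$ gives

$$y^k=kEN_k^{-1}e^k=\big(E+(I-E)F_k\big)e^k.$$

Taking norms and using Lemma 1, we obtain the following result.

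**Proposition 2.** *Assume that $c_T<\infty$ and $r(T_B)\le r<\infty$. Then, for every $\delta b$ and all $1\le j\le k$,*

$$\frac{\|y^k\|}{3c_T\,\ell(r)}\le\|e^k\|,\qquad\|e^j\|\le3c_T\|y^k\|. \tag{4}$$

*In particular, $\|e^j\|\le9c_T^2\,\ell(r)\,\|e^k\|$. The second inequality in (4) requires only $c_T<\infty$.*

Thus the noise error can never fall below a fixed fraction of an earlier value.

### 2.3. Necessity of the Resolvent Condition

This last property in turn bounds the Ritt constant.

**Proposition 3.** *Assume that $c_T<\infty$ and that, for some $\gamma\ge1$, we have $\|e^j\|\le\gamma\|e^k\|$ for every $\delta b$ and all $j\le k$. Then $r(T_B)\le4000\,c_T\gamma^3$.*

*Proof.* The hypothesis says that $\|N_jx\|\le\gamma\|N_kx\|$ on $\mathcal R(B)$, and hence on its complexification. Let $x$ be a unit vector in that space. For $\lambda=e^{i\theta}$ with $0<|\theta|\le\pi$, put $\rho=|1-\lambda|$ and $\epsilon=\|Tx-\lambda x\|$. Telescoping gives $\|T^lx-\lambda^lx\|\le c_Tl\epsilon$, so

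$$\Big\|N_lx-\frac{1-\lambda^l}{1-\lambda}\,x\Big\|\le\tfrac12c_Tl^2\epsilon .$$

Take $j=\lceil\pi/(2|\theta|)\rceil$. Then $j\le5/\rho$ and $|1-\lambda^j|\ge\sqrt2$. By the pigeonhole principle there is an integer $q$ with $1\le q\le\lceil2\pi\gamma\rceil\le8\gamma$ and $|1-\lambda^{jq}|\le1/\gamma$. With $k=jq\le40\gamma/\rho$, the hypothesis yields

$$\frac{\sqrt2}\rho-\tfrac12c_Tj^2\epsilon\le\frac1\rho+\tfrac12\gamma c_Tk^2\epsilon .$$

Hence $\epsilon\ge\rho/(4000c_T\gamma^3)$.

The rational function $(1-\zeta)(I-\zeta T_B)^{-1}$ is therefore bounded by $4000c_T\gamma^3$ on the unit circle minus the point $1$, and so has no pole on the circle. It has none inside, since $c_T<\infty$. The maximum principle completes the proof. ∎

Consequently, for a family of iterations with uniformly bounded $c_T$, a uniform lower bound $\|e^k\|\ge c\|y^k\|$ with $c>0$ holds if and only if the constants $r(T_B)$ are uniformly bounded.

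## 3. Comparison with Tikhonov Regularization

We now express the noise error through $A$ alone. We consider backprojectors of two types:

- *row type:* $B=A^TW^{-1}$, in which case we put $G=AA^T$;
- *column type:* $B=W^{-1}A^T$, in which case we put $G=A^TA$.

In both cases we assume the classical convergence condition for splittings [11],

$$W+W^T-G\succeq aI\quad\text{for some }a>0, \tag{5}$$

and we define

$$\kappa=\frac{2\|W\|}a\ge1,\qquad Q=I-W^{-1}G,\qquad P_k=\sum_{j=0}^{k-1}Q^jW^{-1}.$$

Then $S_k=A^TP_k$ for the row type and $S_k=P_kA^T$ for the column type. The transpose of the row-type matrix $S_k$ for $(A,W)$ is the column-type matrix $S_k$ for $(A^T,W^T)$, with the same $a$ and $\kappa$. No rank condition is imposed.

### 3.1. Energy and Resolvent Estimates

The first estimate is the standard energy argument, which we do not claim as new. For row updates it corresponds to the $H^\infty$ bounds for adaptive filters in [9].

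**Lemma 4.** *Under (5), $\|P_k\|\le2k/a$ and $\|S_k\|\le\sqrt{k/a}$.*

*Proof.* Fix $y$ and put $z^j=P_jy$ and $d^j=z^{j+1}-z^j$, so that $z^0=0$ and $Wd^j=y-Gz^j$. The function $\Phi(z)=2y^Tz-z^TGz$ satisfies

$$\Phi(z^{j+1})-\Phi(z^j)=(d^j)^T(W+W^T-G)\,d^j\ge a\|d^j\|^2.$$

Summation and the Cauchy–Schwarz inequality give $\Phi(z^k)\ge(a/k)\|z^k\|^2$. The first bound follows from $\Phi(z)\le2\|y\|\|z\|$. For the column type and $y=A^T\delta b$ we have $z^k=e^k$ and $\Phi\le\|\delta b\|^2$, which gives the second. The row type follows by transposition. ∎

**Lemma 5.** *Under (5), $r(Q)\le\kappa$ and $r(T)\le\kappa$. For the row type, $c_T=1$.*

*Proof.* Put $K=2W-G$ and $w=(1+\zeta)/(1-\zeta)$. Since $2W(I-\zeta Q)=(1-\zeta)K+(1+\zeta)G$, we have

$$(1-\zeta)(I-\zeta Q)^{-1}=2(K+wG)^{-1}W. \tag{6}$$

For $|\zeta|\le1$, $\zeta\neq1$, we have $\Re w\ge0$, so the Hermitian part of $K+wG$ is at least $aI$. Thus $\|(K+wG)^{-1}\|\le1/a$ and $r(Q)\le\kappa$. For the column type, $T=Q$.

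For the row type put $Y=(1-\zeta)(I-\zeta T)^{-1}$. Then $YA^T=A^TY_1$ and $AY=Y_2A$, where

$$Y_1=2(K+wG)^{-1}W,\qquad Y_2=2W(K+wG)^{-1}.$$

Hence $Y^*YA^T=A^TY_2^*Y_1$. The eigenvalues of $Y^*Y$ on $\mathcal R(A^T)$ are therefore eigenvalues of $Y_2^*Y_1$, and are at most $\kappa^2$. On $\mathcal N(A)$ we have $Y^*Y=I$. Thus $\|Y\|\le\kappa$. Finally, $I-TT^T=B(W+W^T-G)B^T\succeq0$. ∎

For the row type, Proposition 2 now gives, for every noise vector,

$$\frac{\|y^k\|}{3\ell(\kappa)}\le\|e^k\|\le3\|y^k\|,\qquad y^k=A^T(AA^T+k^{-1}W)^{-1}\delta b. \tag{7}$$

### 3.2. The Factorization

Let

$$A_\alpha^\#=(A^TA+\alpha I)^{-1}A^T=A^T(AA^T+\alpha I)^{-1}$$

be the Tikhonov inverse. For the upper bound below we use the following result of [1] and [14]: there is an absolute constant $C$ such that every matrix $Q$ with $r(Q)\le r<\infty$ satisfies

$$\sup_j\|Q^j\|\le C\,r\log(1+r). \tag{8}$$

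**Proposition 6.** *Assume (5), let $k\ge1$, and put $\alpha=a/k$. There is a nonsingular matrix $X_k$ such that*

$$S_k=A_\alpha^\#X_k\quad\text{(row type)},\qquad S_k=X_kA_\alpha^\#\quad\text{(column type)},$$

*and, with $C$ from (8),*

$$\|X_k^{-1}\|\le\tfrac12\kappa\,(11+\log\kappa),\qquad\|X_k\|\le3+C\kappa\log(1+\kappa). \tag{9}$$

*Proof.* By transposition it suffices to treat the column type. Put $X_k=P_k(G+\alpha I)$, so that $S_k=X_kA_\alpha^\#$. Since $P_kG=I-Q^k$, we have

$$X_k=I-Q^k+\alpha P_k.$$

The second bound in (9) follows from Lemmas 4 and 5 and from (8).

Next apply (3) to $Q$. Since $W(I-Q)=G$, we get $P_k^{-1}=k^{-1}W+GF_k$, and hence

$$X_k^{-1}=k^{-1}(G+\alpha I)^{-1}W+(G+\alpha I)^{-1}G\,F_k. \tag{10}$$

The first term has norm at most $\|W\|/a=\kappa/2$. The second has norm at most $\ell(\kappa)$, by Lemmas 1 and 5. ∎

Let $\Lambda=O(\kappa\log2\kappa)$ be the larger of the two bounds in (9). We write $s\approx t$ if $t/\Lambda\le s\le\Lambda t$.

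**Corollary 7.** *Assume (5), let $k\ge1$, and put $\alpha=a/k$.*

1. *For the column type, $\|e^k\|\approx\|A_\alpha^\#\delta b\|$ for every $\delta b$.*
2. *For the row type, $\|S_k^Tv\|\approx\|(A_\alpha^\#)^Tv\|$ for every $v$. For white noise, the standard deviation of each pixel of $e^k$ is thus within a factor $\Lambda$ of its Tikhonov value.*
3. *For both types, the nonzero singular values of $S_k$ agree, within a factor $\Lambda$, with the numbers $\sigma_i/(\sigma_i^2+\alpha)$ arranged in decreasing order. If $\delta b$ has mean zero and covariance $s^2I$, then*

$$\big(\mathbb E\|e^k\|^2\big)^{1/2}\approx s\Bigg(\sum_i\frac{\sigma_i^2}{(\sigma_i^2+a/k)^2}\Bigg)^{1/2}.$$

4. *For both types, if all ratios $\sigma_i/\sigma_{i+1}$ are at most $q\ge1$, and $a/\sigma_1^2\le k\le a/\sigma_{\min}^2$, then*

$$\frac1{2q\Lambda}\sqrt{\frac ka}\le\|S_k\|\le\sqrt{\frac ka}.$$

*Proof.* Parts 1–3 follow from Proposition 6 and the minimax characterization of singular values. In part 4, some $\sigma_i$ lies in $[\sqrt\alpha,q\sqrt\alpha]$, and then $\sigma_i/(\sigma_i^2+\alpha)\ge1/(2q\sqrt\alpha)$. The upper bound is Lemma 4. ∎

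Part 4 shows that the exponent $1/2$ in [4], [5], [12] is attained, over the stated range of $k$, by every matrix whose singular values decay without large gaps.

**Remark 8.** A particular noise vector can give slower growth, and for the column type part 1 says when. Let $u_i$ be the left singular vectors and put $\nu(t)=\sum_{\sigma_i\le t}(u_i^T\delta b)^2$. Suppose that $\nu(t)$ lies between two fixed positive multiples of $t$ on $[\sigma_{\min},\sigma_1]$. Summation over dyadic intervals shows that $\|A^\#_\alpha\delta b\|^2$ has order $\alpha^{-1/2}$ when $\sqrt\alpha$ is in that interval. Then $\|e^k\|$ has order $k^{1/4}$. This is the rate suggested by Figure 5 of [4], although we have not checked the hypothesis for that test problem.

**Remark 9.** Part 1 fails for the row type, where (7) takes its place. For $A=(1,1)^T$ and $\delta b=(1,-1)^T$, Kaczmarz's method gives $e^k=-1$, whereas $A_\alpha^\#\delta b=0$.

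### 3.3. Special Cases

**3.3.1. Block-Row and Block-Column Iterations.** Partition $A$ into $p$ blocks of rows, or of columns. Absorb any block weights into $A$, and assume that each block has norm at most one. Norms and covariances then refer to the scaled variables. A cyclic sweep with relaxation parameter $0<\omega<2$ is of row type [7], or of column type [6], with

$$W=\omega^{-1}I+L,$$

where $L$ is the strictly block lower triangular part of $G$. The diagonal blocks of $G$ are at most $I$, and each of the $p-1$ block subdiagonals has norm at most one. Hence (5) holds with

$$a=\frac{2-\omega}\omega,\qquad\kappa\le\frac{2\,(1+\omega\|L\|)}{2-\omega}\le\frac{2\,(1+\omega(p-1))}{2-\omega}. \tag{11}$$

Thus $\Lambda=O(p\log2p)$ for fixed $\omega$. If the blocks are the views of a scan, this bound is independent of the numbers of pixels and detector elements. For an entrywise nonnegative $A$ one may also use $\|L\|\le\|A\|^2$.

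**3.3.2. Backprojectors with Small Relative Mismatch.** Let $B=\mu\hat A^T$, where $\mu>0$,

$$\mu\|A\|^2\le\tfrac12,\qquad\text{and}\qquad\|(\hat A-A)x\|\le\eta\|Ax\|\quad\text{for all }x. \tag{12}$$

Then $\hat A-A=\Delta A$ for some $\Delta$ with $\|\Delta\|\le\eta$. If $\eta<1$, then $B$ is of row type with $W=\mu^{-1}(I+\Delta^T)^{-1}$. For every $z$ we have $\|z-\mu Wz\|\le\|\mu Wz\|$, which gives $W+W^T\succeq\mu^{-1}I$. Hence (5) holds with

$$a=\frac1{2\mu},\qquad\kappa\le\frac4{1-\eta}. \tag{13}$$

## 4. Extremal Examples

We examine in turn the factor in the lower bound, the constant in the $\sqrt k$ bound, and the linear bound (2).

### 4.1. The Factor in the Lower Bound

A loss of order $\kappa$ already occurs in dimension two. Identify $\mathbb R^2$ with $\mathbb C$, fix $\beta\ge1$, and take

$$A=\sigma,\qquad W=\tfrac12(1+\sigma^2+i\beta),\qquad\sigma^2=\pi\beta/k.$$

Then $a=1$ and $X_k=(1-Q^k)(1+1/(\pi\beta))$. As $k\to\infty$, we have $\kappa\to|1+i\beta|$ and

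$$Q^k\to\exp\Big(-\frac{2\pi\beta}{1+i\beta}\Big)=\exp\Big(-\frac{2\pi i}{1+i\beta}\Big).$$

Since $|1-e^z|\le|z|$ for $\Re z\le0$, it follows that $\|X_k\|\le9/\kappa$ for large $k$. The loss affects every noise vector, so at most the logarithm could be removed from the lower bounds in part 3 of Corollary 7.

In parts 1 and 2 the logarithm is needed as well, even for exact block projections. The idea is to tune many weakly coupled modes to different roots of unity in (3). As in the examples of Sun and Ye [15], we perturb a matrix with identical blocks.

**Proposition 10.** *There is an absolute constant $c>0$ with the following property. For every sufficiently large $p$, there are a nonsingular matrix $A$ consisting of $p$ blocks with orthonormal columns, an index $k$, and a vector $\delta b\ne0$, such that the block-column iteration with $\omega=1$ satisfies*

$$\|e^k\|\le\frac{\|A^\#_{1/k}\,\delta b\|}{c\,p\log p}.$$

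*Since $a=1$ and $\kappa\le2p$ here, the first bound in (9) has the best possible order.*

*Proof.* As $A^\#_{1/k}$ is nonsingular, it suffices to arrange that $\|X_k^{-1}\|\ge c\,p\log p$.

*Step 1: a small skew-symmetric matrix.* Put $\beta=\frac12\cot(\pi/p)$ and $d=\lfloor\beta^{1/3}\rfloor$. Denote the coordinate vectors of $\mathbb R^{2d+2}$ by $f,f',g_1,g_1',\dots,g_d,g_d'$. With the notation $x\wedge y=xy^T-yx^T$, let

$$\Omega=\beta\,f\wedge f'+\beta\sum_{l=1}^dg_l\wedge g_l'+\sqrt2\sum_{l=1}^df\wedge g_l .$$

For large $p$ we have $\|\Omega\|\le\beta+\sqrt{2d}\le2\beta$.

*Step 2: embedding.* Let $\Sigma$ be the $p\times p$ matrix with entries $\Sigma_{jl}=\operatorname{sign}(j-l)$. Let $s_1$ and $s_2$ be the normalized vectors with entries proportional to $\sin(2\pi j/p)$ and $\cos(2\pi j/p)$, for $0\le j<p$. They are orthogonal to each other and to the vector $\mathbf 1$ of ones. Summing a geometric series gives $s_1^T\Sigma s_2=\cot(\pi/p)=2\beta$.

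The Hermitian matrix $I+i\Omega/(2\beta)$ is positive semidefinite. Write its square root as $Z_1+iZ_2$, with $Z_1,Z_2$ real, and put

$$U=s_1\otimes Z_1+s_2\otimes Z_2,\qquad G_*=\mathbf 1\mathbf 1^T\otimes I,\qquad K_*=I+\Sigma\otimes I.$$

We have $Z_1^TZ_1+Z_2^TZ_2=I$ and $Z_1^TZ_2-Z_2^TZ_1=\Omega/(2\beta)$. Therefore

$$U^TU=I,\qquad G_*U=0,\qquad U^TK_*U=I+\Omega.$$

Put $u=Uf$ and $v=Uf'$. Let $V$ be $U$ with the column $v$ deleted, and let $\Omega_0$ be $\Omega$ with the corresponding row and column deleted. Keeping the names of the remaining coordinate vectors, we have

$$V^TK_*V=I+\Omega_0,\qquad V^Tu=f,\qquad V^T(K_*+G_*)v=\beta f. \tag{14}$$

*Step 3: the matrix $A$.* Let $H$ be diagonal, with entry $1$ at $f$ and entries $\pi l(\beta-1)$ at $g_l$ and $g_l'$. Define

$$\tilde G_k=G_*+k^{-1/2}(I-VV^T)+k^{-1}VHV^T\succ0.$$

Let $D_k$ be the block diagonal part of $\tilde G_k$, with $p$ blocks of order $2d+2$, and put

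$$G=D_k^{-1/2}\tilde G_kD_k^{-1/2},\qquad A=G^{1/2}.$$

The diagonal blocks of $G=A^TA$ are identity matrices, as required. We now fix $p$ and let $k\to\infty$. Then $D_k\to I$, $G\to G_*$, $K=2W-G\to K_*$, and $2W\to K_*+G_*$.

We need the following limit. If $M_k\to M$, $t_k/k\to t\ne0$, and $V^TMV+tH$ is nonsingular, then

$$(M_k+t_kG)^{-1}\to V(V^TMV+tH)^{-1}V^T. \tag{15}$$

Indeed, a congruence with $D_k^{1/2}$ replaces $G$ by $\tilde G_k$ without changing any limit. Relative to $\mathcal R(V)\oplus\mathcal R(V)^\perp$, the matrix $\tilde G_k$ is block diagonal. Its first block is $H/k$ and its second is at least $k^{-1/2}I$. So the inverse of the second diagonal block of $M_k+t_k\tilde G_k$ tends to zero, while the off-diagonal blocks stay bounded. Block inversion gives (15). In both applications below, the Hermitian part of $V^TMV+tH$ is at least $I$.

*Step 4: reduction to a scalar sum.* We evaluate $u^TX_k^{-1}v$ from (10), with $\alpha=1/k$. The first term of (10) has norm at most $p$. By Lemma 1 with $r=J=2p$, the terms of $F_k$ with $2p<j<k-2p$ contribute at most $8p$ for large $k$.

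For the remaining terms, (15) gives

$$u^T(G+\alpha I)^{-1}G=u^T-u^T(I+kG)^{-1}\to\tfrac12u^T.$$

For fixed $j\ge1$ we have $k(1-\zeta_j)\to2\pi ij$, and the corresponding $w$ in (6) satisfies $w/k\to1/(\pi ij)$. By (6), (14) and (15),

$$\frac1k\,u^T(I-\zeta_jQ)^{-1}v\to\frac{\beta\psi_j}{2\pi ij},\qquad
\psi_j=f^T\Big(I+\Omega_0+\frac H{\pi ij}\Big)^{-1}f.$$

The term with index $k-j$ is the complex conjugate of this one. Hence

$$\liminf_{k\to\infty}\|X_k^{-1}\|\ge\frac\beta{2\pi}\sum_{j=1}^{2p}\frac{\Im\psi_j}j-9p. \tag{16}$$

*Step 5: the resonances.* Eliminating the coordinates $g_l,g_l'$ by a Schur complement, we find

$$\frac1{\psi_j}=1-\frac i{\pi j}+\sum_{l=1}^d\sum_\pm\frac1{1+i\big(\pm\beta-(\beta-1)l/j\big)}.$$

The term with $l=j$ and the plus sign, which is present when $j\le d$, equals $(1-i)/2$. In every other term, the imaginary part of the denominator has modulus at least

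- $\beta$, for the minus sign;
- $\beta/(d+1)$, for the plus sign and $l<j$;
- $(\beta-1)/d-1$, for the plus sign and $l>j$.

For large $p$ all three numbers are at least $\beta/(2d)$. These terms therefore sum to at most $4d^2/\beta\le4\beta^{-1/3}$ in modulus. Uniformly in $j$,

$$\frac1{\psi_j}=O(\beta^{-1/3})+\begin{cases}\frac32-i\big(\frac12+\frac1{\pi j}\big),&j\le d,\\[2pt]1-\frac i{\pi j},&j>d.\end{cases}$$

It follows that $\Im\psi_j\ge\frac15-O(\beta^{-1/3})$ for $j\le d$, and $\Im\psi_j\ge-O(\beta^{-1/3})$ for $j>d$. The sum in (16) is thus at least $\frac15\log d-o(1)$ as $p\to\infty$. Since $\beta\sim p/(2\pi)$ and $\log d\sim\frac13\log p$, the result follows by taking first $p$ and then $k$ large. ∎

Transposing $A$ and reversing the order of the blocks gives the same conclusion for part 2 of Corollary 7 and the block Kaczmarz method.

### 4.2. The Constant in the Square-Root Bound

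By Lemma 4 and (11), $\|S_k\|\le\sqrt{k\omega/(2-\omega)}$ for all the block iterations of §3.3.1. To show that this is sharp we use a familiar device: a product of slowly turning projections imitates a rotation (see, e.g., [13]).

**Proposition 11.** *For each $k\ge1$ and $0<\omega<2$, Kaczmarz's method satisfies*

$$\sup_A\|S_k\|=\sqrt{\frac{k\,\omega}{2-\omega}},$$

*where the supremum is over matrices of all sizes with rows of unit norm. The same holds for the column iteration with single columns of unit norm.*

*Proof.* Let $v_1,\dots,v_k$ be the coordinate vectors of $\mathbb R^k$. Move a unit vector $u$ from $v_k$ to $v_{k-1}$, then to $v_{k-2}$, and so on to $v_1$. Follow quarter circles, with $h$ equal steps on each. At every position, including the first and last, append $N$ copies of the row $u^T$ to $A$.

As $N\to\infty$, each run of equal rows acts on the error as the projection $I-uu^T$. The first run annihilates $v_k$. The passage from $v_j$ to $v_{j-1}$ starts with a zero $j$th coordinate, maps $v_{j-1}$ to $-\cos^h(\pi/(2h))\,v_j$, and fixes the coordinates outside this plane. Letting $N\to\infty$ and then $h\to\infty$, we find that $T$ tends to the shift

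$$v_j\mapsto-v_{j+1}\quad(j<k),\qquad v_k\mapsto0.$$

Let $\delta b$ be the unit vector supported on the last run, with $l$th entry proportional to $(1-\omega)^{N-l}$. Then

$$B\,\delta b=\omega\Big(\sum_{l=0}^{N-1}(1-\omega)^{2l}\Big)^{1/2}v_1\to\sqrt{\frac\omega{2-\omega}}\;v_1.$$

In the limit, the $k$ vectors $T^jB\,\delta b$ in (1) are orthogonal and all have this length. The column case follows by transposition and reversal of the order. ∎

### 4.3. Linear Growth for Unmatched Pairs

Finally we return to (2). The next result locates the relative mismatch at which the $\sqrt k$ bound is lost. Its last part concerns backprojectors obtained by discarding small entries, as in the experiments of [4].

**Proposition 12.** *Let $B=\mu\hat A^T$.*

1. *If (12) holds with $\eta\le1$, then $\|S_k\|\le\sqrt{2\mu k}$ for all $k$.*
2. *For each $\eta>1$ and $k\ge1$, the ratio $\|S_k\|/(c_T\|B\|k)$ has supremum $1$ over convergent pairs with $B\neq0$ that satisfy (12).*
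3. *For each $0<\tau\le1$ and $k_0\ge1$, there is a positive $2\times2$ matrix $A$ with $\|A\|\le2$ and the following property. If $\hat A$ is obtained by replacing the entries below $\tau$ by zero, and $\mu=1/8$, then $\|\hat A-A\|<\tau$, the iteration converges, $c_T\le\sqrt2$, and*

$$\|S_k\|\ge\tfrac12\mu\tau k\qquad(1\le k\le k_0).$$

*Proof.* For $\eta<1$, part 1 follows from Lemma 4 and (13). For $\eta=1$, apply this to $A+t(\hat A-A)$ and let $t\uparrow1$.

For part 2 take $\mu=1/2$, $A=(1,0)^T$ and $\hat A=(\epsilon,\sqrt{\eta^2-1})^T$, with $0<\epsilon<1$. Then (12) holds, $T=1-\epsilon/2$, and $c_T=1$. As $\epsilon\to0$, we have $\|S_k\|/\|B\|\to k$. By (2), the ratio never exceeds $1$.

For part 3 let $0<\epsilon<\tau$ and

$$A=\begin{pmatrix}1&1\\\tau-\epsilon&\tau\end{pmatrix},\qquad
\hat A=\begin{pmatrix}1&1\\0&\tau\end{pmatrix},\qquad
\hat A^TA=\begin{pmatrix}1&1\\1+\tau(\tau-\epsilon)&1+\tau^2\end{pmatrix}.$$

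The last matrix has determinant $\tau\epsilon>0$ and trace at most $3$. It is symmetrized by a diagonal similarity with condition number at most $\sqrt2$. Hence the iteration converges and $c_T\le\sqrt2$.

At $\epsilon=0$ the vector $x=(1+\tau^2,-1)^T$ satisfies $T^Tx=x$. Therefore $S_k^Tx=\mu k\hat Ax=\mu k(\tau^2,-\tau)^T$, and

$$\|S_k\|\ge\mu\tau k\left(\frac{1+\tau^2}{1+(1+\tau^2)^2}\right)^{1/2}\ge\sqrt{\tfrac25}\,\mu\tau k.$$

By continuity, the stated bound holds for all $k\le k_0$ when $\epsilon$ is small enough. ∎

## 5. Conclusion

We have bounded the noise error of nonsymmetric algebraic iterations from below. For power-bounded BA Iterations, a uniform comparison with the shifted solution is equivalent to a uniform Ritt condition on the range of the backprojector. For row and column iterations that satisfy (5), the noise amplification is determined by the singular values of $A$, up to a factor $O(\kappa\log2\kappa)$.

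These results show how far the bounds in [4] can be improved. For row and column iterations, the exponent $1/2$ is attained whenever the singular values have no large gaps, over the range of $k$ given in Corollary 7. The best universal constant for normalized blocks is $\sqrt{\omega/(2-\omega)}$. For general unmatched pairs the linear bound is sharp, and linear growth can occur even for thresholded backprojectors with arbitrarily small absolute mismatch.

The factor $\kappa\log2\kappa$ is a worst-case quantity, and its optimality in Proposition 10 is asymptotic. It may be pessimistic for a given scanner geometry. We do not know whether the logarithm is needed in the lower bound for the mean square noise error.
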